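\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\DTC}{\mathrm{DTC}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\title{Dual Total Correlation Bounds the Area Under the Learning Curve:\\ Sharp Asymptotics for Smooth Multiplex Graphs with Many Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

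\begin{document}
\maketitle

\begin{abstract}
Graphon total correlation (TC) and graphon dual total correlation (DTC) were proposed as summaries of higher--order dependence among the $d$ layers of a multiplex graph. We determine what they imply about learning the joint law of the layers. We let $d\to\infty$ and consider graph limits that are H\"older in total variation and have bounded TC or bounded DTC. Let $\gamma_k$ be the estimation error, on the logarithmic Hellinger scale, when the effective number of node pairs is much larger than $d^k$ and much smaller than $d^{k+1}$. For any fixed number of such stages, we construct estimators whose errors asymptotically satisfy $\gamma_k\le\TC$ and $\sum_k\gamma_k\le\DTC$ at every such graph limit. Conversely, every nonincreasing error profile allowed by these two constraints can be forced on any estimator. In particular, under $\TC\le T$ and $\DTC\le D$, the minimax squared Hellinger risk at stage $k$ converges to $1-\exp(-\frac12\min\{T,D/k\})$. The upper bounds rest on a sum rule for binary vectors of bounded DTC: up to an arbitrarily small tolerance, the amounts of information missed by models of orders $1,2,3,\dots$ add up to at most the DTC. We derive it from a Shearer inequality of higher order. The constants are not effective and the estimators are not computationally efficient.
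\end{abstract}

\section{Introduction}

This paper relates the multivariate information measures of a multiplex exchangeable graph to the order of the dependence among its layers, and to the number of nodes needed to learn that dependence. A multiplex graph records $d$ binary relations on a common set of $n$ nodes. Its graph limit assigns a law on $\{0,1\}^d$ to each pair of latent positions, and so consists of $2^d-1$ graphons~\cite{chandna}. Skeja and Olhede~\cite{skeja} summarised this object by graphon versions of total correlation~\cite{watanabe}, dual total correlation~\cite{han} and their difference, the $O$--information~\cite{rosas}. They gave estimators for two and three layers, and pointed out that the number of parameters grows geometrically beyond that. Two questions remain. In what sense do these summaries measure dependence of high order? Can the joint law be learned when $2^d$ far exceeds the number of node pairs?

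Earlier work addresses the two questions separately. Minimax rates for a single layer are due to~\cite{gao}. For the full joint law, the bounds of Dufour and Olhede~\cite{dufour} grow linearly in $2^d$ and assume $2^d<n$, while Song and Olhede~\cite{song} pool many layers to estimate their marginal graphons. On the information--theoretic side, a parity constraint on $r$ fair bits has $\DTC=(r-1)\TC$. This calculation motivates reading linear combinations of TC and DTC as indicators of interaction order~\cite{rosas,varley}. The closest structural results are those of Austin~\cite{austin1,austin2}. He showed that a law with $\DTC=o(d)$ is a low--information mixture of laws that are mostly close to products in transportation distance. That distance does not see the interactions studied here, which carry a bounded amount of information spread over many layers. TC and DTC also control the number of parallel steps needed to sample from a known law~\cite{chen}.

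We answer both questions with one inequality. Call a model \emph{of order $k$} if it is proportional to a product law on each cell cut out by boundedly many polynomials of degree $k$. Such a model has $O(d^k)$ parameters. Let $\Gamma_k$ be the divergence from a given law to the best model of order $k$, after a small perturbation in total variation. For laws of bounded DTC, Theorem~\ref{thm:sum} shows that
\[
\Gamma_1+\Gamma_2+\Gamma_3+\cdots\le\DTC+\eps,
\]
where the number of polynomials depends on $\eps$ and on the bound for DTC, but not on $d$. Information first captured at order $r$ is counted $r-1$ times on the left. The parity calculation thus becomes an inequality for all laws of bounded DTC.

The sum rule has an exact statistical counterpart for H\"older graph limits with bounded TC or DTC, as $d\to\infty$. Consider the estimation error as a function of the stage $k\ge1$, where stage $k$ means that the effective number of node pairs is much larger than $d^k$ and much smaller than $d^{k+1}$. Over any fixed number of stages, TC bounds the height of this learning curve and DTC bounds its area (Theorem~\ref{thm:upper}). No further constraint holds, since every nonincreasing curve of that height and area can be forced on any estimator (Theorem~\ref{thm:lower}). The exact limiting minimax risk follows (Corollary~\ref{cor:minimax}). The area bound says more than a minimax rate can. The worst--case errors $\DTC/k$ are not summable, so a graph limit that is hardest at one stage must be easier at others.

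Section~\ref{sec:prelim} fixes the model and the loss. Section~\ref{sec:order} states the sum rule and the entropy inequality behind it. Section~\ref{sec:est} constructs the estimator and gives the matching bounds. Section~\ref{sec:examples} interprets the results in terms of redundancy and synergy, and Section~\ref{sec:conclusion} concludes. Proofs are in Appendix~I and auxiliary results in Appendix~II.

\section{Notation and preliminaries}\label{sec:prelim}

Logarithms are natural. We write $\Hh$ for Shannon entropy, $h$ for binary entropy, $\I$ for mutual information and $\KL$ for Kullback--Leibler divergence. Laws on finite sets are identified with their mass functions, and
\[
\TV(P,P')=\tfrac12\|P-P'\|_1,\qquad \rho(P,P')=\sum_\omega\sqrt{P(\omega)P'(\omega)} .
\]
The squared Hellinger distance is $1-\rho$. For a vector $X$, we let $X_S$ be its restriction to the index set $S$, and $X_{-l}$ the vector with coordinate $l$ removed.

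\subsection{Multivariate graph limits and their information measures}

\begin{definition}[Multivariate graph limit model~\cite{chandna,skeja}]
A $d$--variate graph limit is a symmetric measurable map $\W$ from $[0,1]^2$ to the laws on $\{0,1\}^d$. To generate a multiplex graph on $n$ nodes, draw unobserved independent $\xi_1,\dots,\xi_n\sim U(0,1)$. Given $\xi$, draw the vectors $\underline A_{ij}\sim\W(\xi_i,\xi_j)$ independently for $i<j$.
\end{definition}

\begin{definition}[Total and dual total correlation~\cite{watanabe,han,skeja}]
For $X\sim P$ on $\{0,1\}^d$,
\[
\TC(P)=\sum_{l=1}^d\Hh(X_l)-\Hh(X),\qquad \DTC(P)=\Hh(X)-\sum_{l=1}^d\Hh(X_l\mid X_{-l}).
\]
The graphon measures $\TC(\W)$ and $\DTC(\W)$ are the integrals of $\TC(\W(x,y))$ and $\DTC(\W(x,y))$ over $[0,1]^2$. The graphon $O$--information is $\Omega(\W)=\TC(\W)-\DTC(\W)$.
\end{definition}

Both TC and DTC are nonnegative, and $\TC(P)$ is the minimum of $\KL(P\|Q)$ over product laws $Q$.

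\begin{definition}[H\"older graph limit]
For $0<\alpha\le1$ and $M\ge1$, the class $\mathcal F^\alpha_d(M)$ consists of the $d$--variate graph limits with
\[
\TV\big(\W(x,y),\W(x',y')\big)\le M\,|(x,y)-(x',y')|^\alpha\quad\text{for all }(x,y),(x',y').
\]
\end{definition}

Equivalently, every Boolean combination of the layers has an $\alpha$--H\"older graphon with constant $M$. Up to a constant factor in $M$, this is the assumption of~\cite{dufour}. We allow $M$ to grow with $d$, and we impose no lower bound on any probability.

\subsection{Estimation error}

An estimator $\widehat\W$ maps the observed graph to an array $(\widehat\W_{ij})_{i<j}$ of laws on $\{0,1\}^d$. As in~\cite{gao}, we compare it with the truth at the sampled nodes.

\begin{definition}[Logarithmic Hellinger error]
\[
\mathcal E_n(\widehat\W,\W)=-2\log\E\Big[\binom n2^{-1}\sum_{i<j}\rho\big(\W(\xi_i,\xi_j),\widehat\W_{ij}\big)\Big].
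\]
\end{definition}

The mean squared Hellinger risk is exactly $1-\exp(-\mathcal E_n/2)$. The logarithm expresses it in the same units as TC and DTC.

\section{Dual total correlation and the order of dependence}\label{sec:order}

\subsection{Residual information and the sum rule}

\begin{definition}[Model of order $k$]
Real polynomials $p_1,\dots,p_R$ divide $\{0,1\}^d$ into at most $2^R$ cells, according to which of the inequalities $p_j\ge0$ hold. We let $\mathcal C_{k,R}$ be the set of strictly positive laws $G$ on $\{0,1\}^d$ for which there are $R$ polynomials of degree at most $k$ such that $\log G$ agrees with an affine function on each cell.
\end{definition}

\begin{definition}[Residual information]
For $\eps>0$, the information in $P$ above order $k$ is
\[
\Gamma_k^{R,\eps}(P)=\inf\big\{\KL(P'\|G):\ \TV(P,P')<\eps,\ G\in\mathcal C_{k,R}\big\}.
\]
\end{definition}

The tolerance $\eps$ keeps rare events from dominating the divergence. The residual information is nonincreasing in $k$ and in $R$. It is upper semicontinuous in $P$, hence measurable. Since strictly positive product laws lie in $\mathcal C_{1,R}$, we have $\Gamma_1^{R,\eps}(P)\le\TC(P)$.

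\begin{theorem}[Sum rule]\label{thm:sum}
For all $D<\infty$ and $\eps>0$ there is an integer $R=R(D,\eps)$ such that, for every $d$ and every law $P$ on $\{0,1\}^d$ with $\DTC(P)\le D$,
\[
\sum_{k=1}^\infty\Gamma_k^{R,\eps}(P)\le\DTC(P)+\eps .
\]
\end{theorem}
\begin{proof}See Appendix I.A.\end{proof}

\begin{remark}
The classical hierarchy of interactions uses the maximum entropy law with the same $k$--wise marginals as $P$~\cite{amari,schneidman}. The sum rule is false for that hierarchy. The $d=2^s-1$ nontrivial parities of $s\ge2$ fair bits are pairwise independent and have $\DTC=s\log2$, but their divergence from the pairwise maximum entropy law is $(d-s)\log2$. In our hierarchy, a dependence confined to boundedly many layers has order one.
\end{remark}

\subsection{A Shearer inequality of higher order}

Let $Y=(Y_1,\dots,Y_m)\sim P$ be finite--valued, and let $S$ be a uniformly chosen subset of $[m]$ of size $tm$. Shearer's inequality~\cite{chung} says that the deficit
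\begin{equation}\label{eq:deficit}
\Delta(P)=\E_S\Hh(Y_S)-t\,\Hh(Y)
\end{equation}
is nonnegative. The next result bounds the deficit below by the information that functions of few coordinates fail to capture. A \emph{section of width at most $k$} of a function $f(y_1,\dots,y_m)$ is a function $y\mapsto f(y_U,y^0_{U^c})$, where $|U|\le k$ and $y^0$ is fixed.

\begin{theorem}\label{thm:shearer}
Fix $m$, a number $t\in(0,1)$ with $tm$ an integer, a finite set $\mathcal V\subset(0,\infty)$ and $\eta>0$. There is an integer $R_0$ with the following property. Let $Q$ be a product law on a product of $m$ finite sets, let $f$ be a $\mathcal V$--valued function on that product, and put $P=fQ/\E_Qf$. Then for each $k\in[m]$ there is a $\sigma$--algebra $\mathcal B_k$, generated by at most $R_0$ sections of $f$ of width at most $k$, such that the laws $G_k=\E_Q[f\mid\mathcal B_k]\,Q/\E_Qf$ satisfy
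\[
(1-t)\sum_{k=1}^m t^k\,\KL(P\|G_k)\le\Delta(P)+\eta .
\]
\end{theorem}
\begin{proof}See Appendix I.B.\end{proof}

The bound $R_0$ does not depend on the sizes of the $m$ sets. The proof treats $f$ as a weighted hypergraph and passes to an exchangeable limit, as in the sampling and limit approaches to hypergraph regularity~\cite{ishigami,tao,elek}. To deduce Theorem~\ref{thm:sum}, we group the layers at random into $m$ blocks. We then approximate the law by one whose sections of width $k$ are determined by polynomials of degree $k$.

\section{Estimation of the multivariate graph limit}\label{sec:est}

Throughout this section $d\to\infty$, while $\alpha$ and a number of stages $L$ are fixed. The constant $M$ and the graph sizes $n_1,\dots,n_L\ge2$ may depend on $d$. The \emph{effective number of node pairs} of a graph of size $n$ is
\[
N=n^2M^{-2/\alpha},
\]
and $N_k$ denotes its value at $n_k$.

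\subsection{Construction of the estimator}\label{sec:constr}

We fit a block model, as in the network histogram~\cite{olhede}, with a model of order $k$ in each block. Given a tuning constant $B\ge\max\{L,2\}$, set
\[
\eps=B^{-2},\qquad R=R(2B^2,\eps),\qquad K=\big\lceil\sqrt2\,(M/\eps)^{1/\alpha}\big\rceil ,
\]
with $R(\cdot,\cdot)$ from Theorem~\ref{thm:sum}. Partition the laws on $\{0,1\}^d$ into finitely many sets $\mathcal U$ of total variation diameter at most $\eps$. For each $\mathcal U$ choose a law $P'_{\mathcal U}$ and a model $G_{\mathcal U}\in\mathcal C_{k,R}$ with
\begin{equation}\label{eq:net}
\TV(P,P'_{\mathcal U})\le2\eps,\qquad \KL(P'_{\mathcal U}\|G_{\mathcal U})\le\Gamma_k^{R,\eps}(P)+\eps\qquad\text{for all }P\in\mathcal U .
\end{equation}
A nearly optimal pair for a near--minimiser of $\Gamma_k^{R,\eps}$ on $\mathcal U$ has these properties.

A \emph{candidate} is an array $\G=(G_{z_iz_j})_{i<j}$, where $z\in[K]^n$ and $(G_{ab})$ is a symmetric $K\times K$ array of chosen models. Let $\psi(u)=\max\{-B,\min\{u,B\}\}$, and compare two candidates through
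\[
\Psi(\G',\G)=\binom n2^{-1}\sum_{i<j}\psi\Big(\log\frac{\G'_{ij}(\underline A_{ij})}{\G_{ij}(\underline A_{ij})}\Big).
\]
This finite matrix is antisymmetric. By the minimax theorem there is a probability vector $\nu$ on the candidates with
\begin{equation}\label{eq:game}
\sum_{\G}\nu(\G)\,\Psi(\G',\G)\le0\qquad\text{for every candidate }\G'.
\end{equation}
The estimator is $\widehat\W^{[k]}_{ij}=\sum_{\G}\nu(\G)\,\G_{ij}$.

Bounded antisymmetric comparisons come from $\rho$--estimation~\cite{baraud}, and $\nu$ is a maximal lottery in the sense of~\cite{fishburn}. A related use of the minimax theorem, to obtain an optimal approximation factor in density estimation, appears in~\cite{bousquet}.

\subsection{The learning curve}

Define the set of nonincreasing profiles of height at most $T$ and area at most $D$ by
\[
\Pi_L(T,D)=\Big\{\gamma\in\mathbb R^L:\ T\ge\gamma_1\ge\dots\ge\gamma_L\ge0,\quad\sum_{k=1}^L\gamma_k\le D\Big\}.
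\]

\begin{theorem}[Attainable errors]\label{thm:upper}
Suppose $d^k=o(N_k)$ for $k\in[L]$, and let $B\to\infty$ sufficiently slowly. Fix $C<\infty$. For every $\W\in\mathcal F^\alpha_d(M)$ with $\min\{\TC(\W),\DTC(\W)\}\le C$ there is a profile $\gamma\in\Pi_L(\TC(\W),\DTC(\W))$ such that
\[
\mathcal E_{n_k}(\widehat\W^{[k]},\W)\le\gamma_k+o(1),\qquad k\in[L].
\]
The $o(1)$ term is uniform over these $\W$, and the estimators do not depend on $C$. In particular,
\[
\sum_{k=1}^L\mathcal E_{n_k}(\widehat\W^{[k]},\W)\le\DTC(\W)+o(1).
\]
\end{theorem}
\begin{proof}See Appendix I.C.\end{proof}

\begin{theorem}[Unavoidable errors]\label{thm:lower}
Suppose $N_k=o(d^{k+1})$ for $k\in[L]$, and fix $\gamma_1\ge\dots\ge\gamma_L\ge0$. For arbitrary estimators $\widetilde\W^{[1]},\dots,\widetilde\W^{[L]}$ there are graph limits $\W=\W_d\in\mathcal F^\alpha_d(M)$ with
\begin{equation}\label{eq:budget}
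\TC(\W)\le\gamma_1+o(1),\qquad\DTC(\W)\le\sum_{k=1}^L\gamma_k+o(1),
\end{equation}
such that $\mathcal E_{n_k}(\widetilde\W^{[k]},\W)\ge\gamma_k-o(1)$ for all $k\in[L]$ simultaneously. If also $d^k=o(N_k)$ for $k\in[L]$, then $\W$ can be chosen so that both relations in~\eqref{eq:budget} are equalities.
\end{theorem}
\begin{proof}See Appendix I.D.\end{proof}

\subsection{Minimax risk}

Let $\mathcal R_{n,d}(T,D)$ be the minimax mean squared Hellinger risk over all $\W\in\mathcal F^\alpha_d(M)$ with $\TC(\W)\le T$ and $\DTC(\W)\le D$.

\begin{cor}\label{cor:minimax}
Fix $k\ge1$ and $T,D\in(0,\infty]$, not both infinite. If $d\to\infty$, $d^k=o(N)$ and $N=o(d^{k+1})$, then
\[
\mathcal R_{n,d}(T,D)\longrightarrow1-\exp\Big(-\frac12\min\Big\{T,\frac Dk\Big\}\Big).
\]
\end{cor}
\begin{proof}
Take $L=k$ and $n_k=n$, and choose $n_j$ with $N_j\asymp d^{j+1/2}$ for $j<k$. Every $\gamma\in\Pi_k(T,D)$ has $\gamma_k\le\min\{T,D/k\}$, so Theorem~\ref{thm:upper} gives the upper bound. For the lower bound, apply Theorem~\ref{thm:lower} to constant profiles of height less than $\min\{T,D/k\}$.
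\end{proof}

For example, let $M$ be fixed and $d=n^{c+o(1)}$, where $0<c<2$ and $2/c$ is not an integer. Then the corollary applies with $k=\lfloor2/c\rfloor$, and the limiting risk is a step function of $c$.

\begin{cor}\label{cor:consistent}
Fix $M$ and $0<D<\infty$, and let $n,d\to\infty$. Then $\mathcal R_{n,d}(\infty,D)\to0$ if and only if $d=n^{o(1)}$.
\end{cor}
\begin{proof}
If $d=n^{o(1)}$, then Theorem~\ref{thm:upper} applies for every fixed $L$ with all sizes equal to $n$, and gives error at most $D/L+o(1)$. Otherwise $N=o(d^{L+1})$ along a subsequence, for some $L\ge1$. Apply Theorem~\ref{thm:lower} with $n_L=n$, the other sizes equal to $2$, and the constant profile $D/(2L)$.
\end{proof}

\section{Redundancy, synergy and the learning curve}\label{sec:examples}

\subsection{Redundancy}

Suppose that each node pair has a hidden type taking at most $J$ values, and that the layers are independent given this type and the latent positions. Then $\DTC(\W)\le\log J$~\cite[Proposition 8.1]{austin2}, whereas $\TC(\W)$ can grow linearly in $d$, as it does for identical layers. Corollary~\ref{cor:minimax} shows that such redundancy has no asymptotic minimax cost, because the limit is the same for all $T\ge D$. A bound on TC alone behaves differently. It leaves the limiting risk $1-e^{-T/2}$ at every stage, so that passing from one stage to the next gains nothing in the worst case.

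\subsection{Synergy}

The graph limits of Theorem~\ref{thm:lower} start from independent layers and forbid a random family of combinations. A forbidden combination is a set of layers that never all contain the same edge. Combinations of size $r$ cannot be learned before stage $r$. When $d^k=o(N_k)$ and $N_k=o(d^{k+1})$ for all $k\in[L]$, these graph limits can be chosen with
\[
\Omega(\W)=-\sum_{k=2}^L\gamma_k+o(1).
\]
For them, the negative of the $O$--information is the part of the area that remains once pairwise structure has become learnable.

For a general graph limit only the upper bound of Theorem~\ref{thm:upper} holds, and negative $O$--information need not signal a difficult problem. If one layer is the \texttt{xor} of two fair independent layers and all remaining layers are independent, then $\Omega=-\log2$, but $\Gamma_1^{R,\eps}=0$ for $R\ge3$.

\section{Conclusion}\label{sec:conclusion}

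For H\"older multiplex graph limits with a growing number of layers and bounded TC or DTC, we have characterised the error profiles that these two measures permit over any fixed number of stages. TC bounds the height of the profile, DTC bounds its area, and every nonincreasing profile within these bounds can be forced. The exact limiting minimax risk follows, as does the threshold $d=n^{o(1)}$ for consistent estimation under a fixed H\"older constant and a fixed bound on DTC.

The constant $R(D,\eps)$ comes from a compactness argument, so the results give no explicit finite--sample bound. The estimator searches over exponentially many candidates. We have not treated the transitions $N\asymp d^k$, or the case where both measures grow with $d$.

\begin{thebibliography}{99}\small
\bibitem{amari} S. Amari. Information geometry on hierarchy of probability distributions. \emph{IEEE Trans. Inform. Theory} 47 (2001).
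\bibitem{austin1} T. Austin. Measure concentration and the weak Pinsker property. \emph{Publ. Math. IH\'ES} 128 (2018).
\bibitem{austin2} T. Austin. Multi-variate correlation and mixtures of product measures. \emph{Kybernetika} 56 (2020).
\bibitem{baraud} Y. Baraud, L. Birg\'e and M. Sart. A new method for estimation and model selection: $\rho$-estimation. \emph{Invent. Math.} 207 (2017).
\bibitem{bousquet} O. Bousquet, D. Kane and S. Moran. The optimal approximation factor in density estimation. \emph{COLT} (2019).
\bibitem{chandna} S. Chandna, S. Janson and S. C. Olhede. Edge coherence in multiplex networks. arXiv preprint (2022).
\bibitem{chen} S. Chen, K. Cong and J. Li. Optimal inference schedules for masked diffusion models. arXiv preprint (2025).
\bibitem{chung} F. R. K. Chung, R. L. Graham, P. Frankl and J. B. Shearer. Some intersection theorems for ordered sets and graphs. \emph{J. Combin. Theory Ser. A} 43 (1986).
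\bibitem{devroye} L. Devroye and G. Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer (2001).
\bibitem{dufour} C. Dufour and S. C. Olhede. Graphon estimation beyond binary edges: inference for decorated graphs with applications to multiplex and weighted networks. arXiv:2408.12339.
\bibitem{elek} G. Elek and B. Szegedy. A measure-theoretic approach to the theory of dense hypergraphs. \emph{Adv. Math.} 231 (2012).
\bibitem{fishburn} P. C. Fishburn. Probabilistic social choice based on simple voting comparisons. \emph{Rev. Econ. Stud.} 51 (1984).
\bibitem{gao} C. Gao, Y. Lu and H. H. Zhou. Rate-optimal graphon estimation. \emph{Ann. Statist.} 43 (2015).
\bibitem{han} T. S. Han. Nonnegative entropy measures of multivariate symmetric correlations. \emph{Inform. Control} 36 (1978).
\bibitem{ishigami} Y. Ishigami. A simple regularization of hypergraphs. arXiv:math/0612838.
\bibitem{kallenberg} O. Kallenberg. \emph{Probabilistic Symmetries and Invariance Principles}. Springer (2005).
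\bibitem{olhede} S. C. Olhede and P. J. Wolfe. Network histograms and universality of blockmodel approximation. \emph{Proc. Natl. Acad. Sci. USA} 111 (2014).
\bibitem{rosas} F. E. Rosas, P. A. M. Mediano, M. Gastpar and H. J. Jensen. Quantifying high-order interdependencies via multivariate extensions of the mutual information. \emph{Phys. Rev. E} 100 (2019).
\bibitem{schneidman} E. Schneidman, S. Still, M. J. Berry and W. Bialek. Network information and connected correlations. \emph{Phys. Rev. Lett.} 91 (2003).
\bibitem{skeja} A. Skeja and S. C. Olhede. Quantifying multivariate graph dependencies: theory and estimation for multiplex graphs. arXiv:2405.14482.
\bibitem{song} Y. Song and S. C. Olhede. Joint estimation of sparse multilayer networks via graph limits. arXiv:2608.14536.
\bibitem{tao} T. Tao. A correspondence principle between (hyper)graph theory and probability theory, and the (hyper)graph removal lemma. \emph{J. Anal. Math.} 103 (2007).
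\bibitem{varley} T. F. Varley. The many faces of multivariate information. arXiv preprint (2026).
\bibitem{watanabe} S. Watanabe. Information theoretical analysis of multivariate correlation. \emph{IBM J. Res. Dev.} 4 (1960).
\bibitem{wyner} A. D. Wyner. The common information of two dependent random variables. \emph{IEEE Trans. Inform. Theory} 21 (1975).
\end{thebibliography}

\section*{Appendices}
\section*{I\quad Proofs}

\subsection*{I.A\quad Proof of Theorem~\ref{thm:sum}}

We use Theorem~\ref{thm:shearer} and the lemmas of Appendix~II to prove the following claim.

\medskip\noindent\textbf{Claim.} \emph{Given $D$, $\delta\in(0,1/4)$ and a rational $t\in(0,1)$, there are integers $m$ and $R$ with the following property. Whenever $\DTC(P)\le D$, there are a law $P'$ with $\TV(P,P')\le2\delta$ and models $G_k\in\mathcal C_{k,R}$, with $G_k=P'$ for $k>m$, such that}
\begin{equation}\label{eq:claim}
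(1-t)\sum_{k\ge1}t^k\,\KL(P'\|G_k)\le\frac{(1-t)\DTC(P)+\delta+h(\delta)}{1-\delta}+2\delta .
\end{equation}

To deduce the theorem, first apply the claim with $t=1/2$ and $2\delta<\eps$. This gives $m_1$ and $R_1$, depending only on $D$ and $\eps$, such that $\Gamma_k^{R,\eps}(P)=0$ for $k>m_1$ and $R\ge R_1$. Next choose $t$ with $(t^{-m_1}-1)D\le\eps/2$, apply the claim again with $2\delta<\eps$, and let $R$ be the larger of the two resulting constants. Then $\sum_k\Gamma_k^{R,\eps}(P)$ is at most the right side of~\eqref{eq:claim} divided by $(1-t)t^{m_1}$. For $\delta$ small enough in terms of $D$ and $\eps$, this is at most $\DTC(P)+\eps$.

In the proof of the claim, all constants depend only on $D$, $\delta$ and $t$.

\medskip\noindent\emph{Step 1: truncation.} Take $J$, $\Lambda$ and $Q_1,\dots,Q_J$ from Lemma~\ref{lem:dom}. Choose $0<\eta\le\delta$ with
\begin{equation}\label{eq:eta}
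2h(\eta)+\eta\log\big(4\Lambda(J+1)^2/\eta\big)\le\delta .
\end{equation}
Put $w_s=P/(P+Q_s)$. Let $\theta(w)=\min\{w/(1-w),\Lambda\}$ on $[0,1)$, extended by $0$ to the left and by $\Lambda$ to the right. This function is nondecreasing and $(1+\Lambda)^2$--Lipschitz. The measure
\[
\mu=\min\big\{P,\ \Lambda\max_sQ_s\big\}=\max_s\theta(w_s)\,Q_s
\]
has mass at least $1-\delta$. Its normalisation $P^\flat$ satisfies $(1-\delta)P^\flat\le P$, and so $\TV(P,P^\flat)\le\delta$.

\medskip\noindent\emph{Step 2: random blocks.} Let $tm$ be an integer and let $\pi:[d]\to[m]$ be uniformly random. Write $\Delta^\pi$ for the deficit~\eqref{eq:deficit} of the blocks $Y_b=X_{\pi^{-1}(b)}$. For a fixed $S$ of size $tm$, the set $\pi^{-1}(S)$ contains each layer independently with probability $t$. With $w_s^\pi$ as in Lemma~\ref{lem:infl}, Lemmas~\ref{lem:curve} and~\ref{lem:infl} give
\[
\E_\pi\Big[\Delta^\pi(P)+m^{1/4}\sum_s\|w_s-w_s^\pi\|_{L^2(Q_s)}^2\Big]\le(1-t)\DTC(P)+J(D+1)m^{-1/4}.
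\]
Take $m$ so large that the last term is at most $\delta$ and that $J(1+\Lambda)^2(D+1)^{1/2}m^{-1/8}\le\eta/4$. Both terms inside the expectation are nonnegative. Hence we can fix $\pi$ with
\begin{equation}\label{eq:pi}
\Delta^\pi(P)\le(1-t)\DTC(P)+\delta
\end{equation}
and $\|w_s-w_s^\pi\|^2_{L^2(Q_s)}\le(D+1)m^{-1/4}$ for all $s$. The measure $\mu'=\max_s\theta(w_s^\pi)Q_s$ then satisfies $\|\mu-\mu'\|_1\le\eta/4$.

\medskip\noindent\emph{Step 3: rounding.} Let $Q_{s,b}$ be the marginal of $Q_s$ on block $b$. Let $Q$ be the product, over the blocks, of the laws proportional to $\max_sQ_{s,b}$. Each normalising constant lies in $[1,J]$, so $0<Q_s/Q\le J^m$. Put $\tau=\eta/(4(J+\Lambda+1))$, let $\langle u\rangle$ be the least multiple of $\tau$ strictly greater than $u$, and define
\[
f=\max_s\,\langle\theta(w_s^\pi)\rangle\,\langle Q_s/Q\rangle,\qquad P'=fQ/\E_Qf .
\]
The values of $f$ lie in a finite set $\mathcal V\subset(0,\infty)$ that does not depend on $P$ or $d$. Moreover,
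\[
0\le fQ-\mu'\le\tau\sum_sQ_s+(\Lambda+1)\tau Q ,
\]
so $\|fQ-\mu\|_1\le\eta/2$. It follows that $\E_Qf\ge1/2$, that $\TV(P',P^\flat)\le\eta$, and that $\TV(P,P')\le2\delta$.

We also have $P'\le4\Lambda(Q+\sum_sQ_s)$, and all $J+1$ laws on the right are products over the blocks. Lemma~\ref{lem:stable} and~\eqref{eq:eta} therefore give
\[
\Delta^\pi(P')\le\Delta^\pi(P^\flat)+\delta\le\frac{\Delta^\pi(P)+h(\delta)}{1-\delta}+\delta .
\]
Apply Theorem~\ref{thm:shearer} to $f$ and $Q$ with tolerance $\delta$, and put $G_k=P'$ for $k>m$. Together with~\eqref{eq:pi}, this proves~\eqref{eq:claim}.

\medskip\noindent\emph{Step 4: the laws $G_k$ have order $k$.} Each monomial of $w_s^\pi$ contains at most one variable from each block. A section of $w_s^\pi$ of width at most $k$ is therefore a polynomial of degree at most $k$. Since $\theta$ is monotone and continuous, the corresponding section of $\langle\theta(w_s^\pi)\rangle$ is determined by comparing that polynomial with boundedly many constants.

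Each $\log Q_{s,b}$ is affine on the cube, so $\log(Q_s/Q)$ is a minimum of $J^m$ affine functions. Every section of $\langle Q_s/Q\rangle$ is thus determined by boundedly many affine inequalities. Finally, $\log Q$ is affine on each cell of the affine functions $\log Q_{s,b}-\log Q_{s',b}$.

Collect all these polynomials for the at most $R_0$ sections that generate $\mathcal B_k$. On each of their cells, $\E_Q[f\mid\mathcal B_k]$ is a positive constant and $\log Q$ is affine. Hence $G_k\in\mathcal C_{k,R}$ for a constant $R$. The function $f$ is its own section of width $m$, so the same argument gives $P'\in\mathcal C_{m,R}$. \qed

\subsection*{I.B\quad Proof of Theorem~\ref{thm:shearer}}

Let $\varphi(u)=u\log u$, $c=\E_Qf$ and $Y\sim Q$. Since $Q$ is a product law, the entropy of the marginal $P_S$ is $-\KL(P_S\|Q_S)$ plus a term that is additive over $S$. Hence $\Delta(P)=t\,\KL(P\|Q)-\E_S\KL(P_S\|Q_S)$, and
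\begin{align}
c\,\Delta(P)&=t\big\{\E\varphi(f)-\varphi(c)\big\}-\E_S\big\{\E\varphi(\E[f\mid Y_S])-\varphi(c)\big\},\label{eq:cdelta}\\
c\,\KL(P\|G_k)&=\E\varphi(f)-\E\varphi(\E[f\mid\mathcal B_k]).\label{eq:ckl}
\end{align}

Suppose the theorem fails, and let $(Q^j,f^j)$ be a counterexample for $R_0=j$. For each $b\in[m]$ let $Y_{b,0},Y_{b,1},\dots$ be draws from the $b$th factor of $Q^j$, all independent. Form the array
\[
C^j_{\mathbf r}=f^j(Y_{1,r_1},\dots,Y_{m,r_m}),\qquad\mathbf r\in\{0,1,2,\dots\}^m .
\]
Since $\mathcal V$ is finite, a subsequence converges in distribution to an array $C$. Two properties pass to the limit. The law of $C$ is unchanged when an injection is applied to each index separately, and $C_{\mathbf 0}$ is independent of the entries that have no zero index.

Call $\{b:r_b=0\}$ the \emph{zero set} of the entry $C_{\mathbf r}$. A \emph{complex} is a nonempty family $\cK$ of subsets of $[m]$ that is closed under taking subsets. Let $\cA(\cK)$ be the $\sigma$--algebra generated by the entries whose zero set is in $\cK$, and put
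\[
\Phi(\cK)=\E\varphi\big(\E[C_{\mathbf 0}\mid\cA(\cK)]\big)-\varphi(\E C_{\mathbf 0}).
\]
Then $\Phi(\{\emptyset\})=0$, and $\Phi$ is nondecreasing by Jensen's inequality.

\medskip\noindent\emph{Step 1: conditional independence.} Let $\cK\subseteq\cK'$ be complexes. Let $U\notin\cK'$ be a set all of whose proper subsets lie in $\cK$. We show that $\cA(\cK\cup\{U\})$ and $\cA(\cK')$ are conditionally independent given $\cA(\cK)$, by the standard contraction argument for exchangeable arrays~\cite{kallenberg}.

Let $\zeta$ be a function of finitely many entries with zero set $U$, all of whose indices are at most $r_*$. Let $\Theta$ be the family of all entries whose zero set does not contain $U$. In each coordinate outside $U$, apply the injection that fixes $1,\dots,r_*$, sends $0$ to $r_*+1$, and sends $r$ to $r+1$ for $r>r_*$. This fixes $\zeta$, and maps $\Theta$ to a family $\Theta'$ whose zero sets are proper subsets of $U$. Thus $(\zeta,\Theta)$ and $(\zeta,\Theta')$ have the same law, and
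\[
\sigma(\Theta')\subseteq\cA(\cK)\subseteq\cA(\cK')\subseteq\sigma(\Theta).
\]
The nested projections $\E[\zeta\mid\Theta']$ and $\E[\zeta\mid\Theta]$ have equal $L^2$ norms, so they coincide. Hence $\E[\zeta\mid\cA(\cK)]=\E[\zeta\mid\cA(\cK')]$, which gives the assertion.

\medskip\noindent\emph{Step 2: supermodularity.} In the same setting, let $f_0,f_1,f_2,f_3$ be the conditional expectations of $C_{\mathbf 0}$ for the complexes $\cK$, $\cK\cup\{U\}$, $\cK'$ and $\cK'\cup\{U\}$. By $\log u\le u-1$ and Step~1,
\[
\E\big[\varphi(f_1)+\varphi(f_2)-\varphi(f_0)-\varphi(f_3)\big]=\E\Big[f_3\log\frac{f_1f_2}{f_0f_3}\Big]\le\E\frac{f_1f_2}{f_0}-\E f_3=0 .
\]
That is,
\begin{equation}\label{eq:super}
\Phi(\cK\cup\{U\})-\Phi(\cK)\le\Phi(\cK'\cup\{U\})-\Phi(\cK').
\end{equation}

\medskip\noindent\emph{Step 3: the inequality in the limit.} Build the full complex $2^{[m]}$ from $\{\emptyset\}$ by adding the nonempty sets one at a time, in order of nondecreasing size. Let $\delta_U\ge0$ be the increase in $\Phi$ when $U$ is added. Building $2^S$ in the same order and using~\eqref{eq:super} at each step gives $\Phi(2^S)\le\sum_{U\subseteq S}\delta_U$. Since $\Prb(U\subseteq S)\le t^{|U|}$,
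\begin{equation}\label{eq:limit}
t\,\Phi(2^{[m]})-\E_S\Phi(2^S)\ge\sum_{U\neq\emptyset}(t-t^{|U|})\delta_U=(1-t)\sum_{k=1}^mt^k\big\{\Phi(2^{[m]})-\Phi(\cK_k)\big\},
\end{equation}
where $\cK_k$ is the complex of sets of size at most $k$.

\medskip\noindent\emph{Step 4: return to the finite arrays.} Fix $S$ of size $tm$. For $r\ge0$ consider the entry with index $0$ on $S$ and index $r$ elsewhere. In the limit array these entries form an exchangeable sequence that starts with $C_{\mathbf 0}$. Their average $\bar C_p$ over $1\le r\le p$ converges almost surely to $\E[C_{\mathbf 0}\mid\mathcal T]$, where $\mathcal T\subseteq\cA(2^S)$ is the tail $\sigma$--algebra of the sequence. In the $j$th array, Jensen's inequality gives $\E\varphi(\E[f^j\mid Y_S])\le\E\varphi(\bar C^j_p)$. Letting $j\to\infty$ and then $p\to\infty$, and using Jensen's inequality again, we obtain
\[
\limsup_j\big\{\E\varphi(\E[f^j\mid Y_S])-\varphi(c_j)\big\}\le\Phi(2^S).
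\]
By~\eqref{eq:cdelta}, $\liminf_jc_j\Delta(P^j)$ is therefore at least the left side of~\eqref{eq:limit}.

Put $\eta'=\frac12\eta\min\mathcal V$. By martingale convergence there is a finite set $I_k$ of indices, with zero sets in $\cK_k$, such that
\[
\E\varphi(\E[C_{\mathbf 0}\mid C_{I_k}])-\varphi(\E C_{\mathbf 0})\ge\Phi(\cK_k)-\eta' .
\]
The left side is a continuous function of the law of the finite--valued vector $(C_{\mathbf 0},C_{I_k})$. In the $j$th array, conditioning also on the variables $Y_{b,r}$ with $r\ge1$ can only increase it. Hence some fixed values of these variables do at least as well as conditioning on $C^j_{I_k}$ alone. With those values fixed, the entries $C^j_{I_k}$ are sections of $f^j$ of width at most $k$. Let $\mathcal B_k$ be the $\sigma$--algebra they generate. By~\eqref{eq:ckl},
\[
\limsup_jc_j\,\KL(P^j\|G^j_k)\le\Phi(2^{[m]})-\Phi(\cK_k)+\eta' .
\]
Now $(1-t)\sum_kt^k\le1$ and $c_j\ge\min\mathcal V$. By~\eqref{eq:limit}, the conclusion of the theorem holds for all large $j$ in the subsequence, with at most $\max_k|I_k|$ sections for each $k$. This is a contradiction. \qed

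\subsection*{I.C\quad Proof of Theorem~\ref{thm:upper}}

We first keep $B$ fixed. Write $\Gamma_k=\Gamma_k^{R,\eps}$ and define
\[
\bar\gamma_k=\iint_{[0,1]^2}\min\{\Gamma_k(\W(x,y)),2B\}\,dx\,dy .
\]
Every law $P$ satisfies $\sum_{k\le L}\min\{\Gamma_k(P),2B\}\le\DTC(P)+\eps$. This follows from Theorem~\ref{thm:sum} if $\DTC(P)\le2B^2$, and from $L\le B$ otherwise. Hence the numbers $\gamma_k=(\bar\gamma_k-\eps)_+$ form a profile in $\Pi_L(\TC(\W),\DTC(\W))$. Fix $k$ and write $n=n_k$.

\medskip\noindent\emph{Step 1: uniform convergence.} We show that, uniformly in $\W$,
\begin{equation}\label{eq:ulln}
\E\max_{\G',\G}\big|\Psi(\G',\G)-\E[\Psi(\G',\G)\mid\xi]\big|=o(1).
\end{equation}
Since $\psi(u)=-B+\int_{-B}^B\mathbf 1\{u\ge v\}\,dv$, it suffices to prove this with the indicators
\[
\mathbf 1\big\{\log\G'_{ij}(\underline A_{ij})-\log\G_{ij}(\underline A_{ij})\ge v\big\}
\]
in place of the terms of $\Psi$, and with a further supremum over $v$. Fix the data and the two community vectors $z,z'$. Each such indicator is a fixed Boolean function of $2R+4^R$ indicators of the form
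\[
\mathbf 1\big\{p_{z_iz_j}(\underline A_{ij})+p'_{z'_iz'_j}(\underline A_{ij})\ge0\big\},
\]
where $(p_{ab})$ and $(p'_{ab})$ are arrays of polynomials of degree at most $k$. Indeed, $2R$ of them identify the cells of the two models, and each pair of cells needs one affine comparison.

The pairs of arrays form a vector space of dimension at most $\kappa=2K^2(d+1)^k$, and $\kappa=o(n^2)$ because $d^k=o(N_k)$. Nonnegativity sets from such a space have VC dimension at most $\kappa$. By Sauer's lemma they produce at most $(en^2/\kappa)^\kappa$ patterns on the node pairs. So the logarithm of the total number of patterns is at most
\[
2n\log K+(2R+4^R)\,\kappa\log(en^2/\kappa)=o(n^2).
\]
The vectors $\underline A_{ij}$ are independent given $\xi$. Symmetrisation and the maximal inequality for finitely many sub--Gaussian variables~\cite[Chapters 2--4]{devroye} bound the expected supremum by a constant times the square root of this logarithm, divided by $n$. This proves~\eqref{eq:ulln}.

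\medskip\noindent\emph{Step 2: a bound for one node pair.} Let $\TV(P,P')\le3\eps$, and let $G,G^*$ be strictly positive laws. On the support of $P'$ put $u=\log(P'/G)$ and $u^*=\log(P'/G^*)$. Then
\[
\psi(u-u^*)\ge\min\{u,B/2\}-u^*-e^{-B/2-u^*}.
\]
If $u-u^*\le B$, this holds because the left side is at least $u-u^*$. Otherwise the left side is $B$, and the right side is at most $B+y-e^y$ with $y=-B/2-u^*$. We have $\E_{P'}e^{-u^*}\le1$, and Jensen's inequality gives
\[
\E_{P'}\min\{u,B/2\}\ge-2\log\big(\rho(P',G)+e^{-B/4}\big).
\]
Replacing $P'$ by $P$ changes $\rho$ by at most $\sqrt{6\eps}$, and changes the mean of $\psi(\log(G^*/G))$ by at most $6B\eps$. With $\beta=\sqrt{6\eps}+e^{-B/4}$ we obtain
\begin{equation}\label{eq:pair}
\E_P\,\psi\Big(\log\frac{G^*}{G}\Big)\ge-2\log\big(\rho(P,G)+\beta\big)-\min\{\KL(P'\|G^*),2B\}-e^{-B/2}-6B\eps .
\end{equation}
The minimum with $2B$ is allowed because $\psi\ge-B$ and $-2\log\beta\le B/2$.

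\medskip\noindent\emph{Step 3: comparison with an oracle.} Divide $[0,1]^2$ into $K^2$ equal squares. On each square, $\W$ varies by at most $\eps$ in total variation. Among the sets $\mathcal U$ met by $\W$ on a square, choose one with the least value of $\KL(P'_{\mathcal U}\|G_{\mathcal U})$, making the same choice on transposed squares. By~\eqref{eq:net}, at every point $(x,y)$ of the square,
\[
\TV(\W(x,y),P'_{\mathcal U})\le3\eps,\qquad\KL(P'_{\mathcal U}\|G_{\mathcal U})\le\Gamma_k(\W(x,y))+\eps .
\]
These models and the labels $z_i=\lceil K\xi_i\rceil$ define a candidate $\G^*$ that depends only on $\W$ and $\xi$.

Take $\G'=\G^*$ in~\eqref{eq:game}, take expectations, and apply~\eqref{eq:ulln} and~\eqref{eq:pair}. With $\beta'=2\eps+e^{-B/2}+6B\eps$, this gives
\[
\E\sum_{\G}\nu(\G)\binom n2^{-1}\sum_{i<j}\Big\{-2\log\big(\rho(\W(\xi_i,\xi_j),\G_{ij})+\beta\big)\Big\}\le\gamma_k+\beta'+o(1).
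\]
Since $-\log$ is convex and $\rho$ is concave in its second argument,
\[
\exp\big(-\tfrac12\mathcal E_n(\widehat\W^{[k]},\W)\big)\ge\exp\big(-\tfrac12(\gamma_k+\beta'+o(1))\big)-\beta .
\]
For fixed $B$, the $o(1)$ term is uniform over $\mathcal F^\alpha_d(M)$. It therefore still tends to zero if $B\to\infty$ slowly enough, and then $\beta,\beta'\to0$. Since $\gamma_k\le C$, the theorem follows. \qed

\subsection*{I.D\quad Proof of Theorem~\ref{thm:lower}}

Put $\gamma_{L+1}=0$ and $\lambda_r=\gamma_{r-1}-\gamma_r$ for $2\le r\le L+1$. Then
\[
\sum_{r>k}\lambda_r=\gamma_k,\qquad\sum_r(r-1)\lambda_r=\sum_k\gamma_k .
\]
Choose $q\to0$ with $dq\to\infty$ and $N_kq^{k+1}\to0$ for all $k\in[L]$. Let $Q=\mathrm{Bernoulli}(q)^{\otimes d}$, and identify $\omega\in\{0,1\}^d$ with a subset of $[d]$.

\medskip\noindent\emph{Step 1: forbidden combinations.} Let $F$ be a random family that contains each $r$--subset of $[d]$, for $2\le r\le L+1$, independently with probability
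\[
p_r=\lambda_r\Big/\Big(\binom drq^r\Big)\longrightarrow0 .
\]
Let $v_F(\omega)$ indicate that $\omega$ contains no member of $F$. Put $Z_F=\E_Qv_F>0$ and $P_F=v_FQ/Z_F$.

For independent $\omega,\omega'\sim Q$ we have $p_r\binom{|\omega|}r\to\lambda_r$ in probability, while $p_r\binom{|\omega\cap\omega'|}r$ has mean $\lambda_rq^r\to0$. Hence, in probability,
\begin{equation}\label{eq:moments}
\E_Fv_F(\omega)\to e^{-\gamma_1},\qquad\E_F[v_F(\omega)v_F(\omega')]\to e^{-2\gamma_1}.
\end{equation}
By bounded convergence and Chebyshev's inequality, $Z_F\to e^{-\gamma_1}$ in probability. Let $F^{\le k}$ and $F^{>k}$ be the subfamilies of sets of size at most $k$ and of size greater than $k$. The same statements hold for them, with $\gamma_1$ replaced by $\gamma_1-\gamma_k$ and by $\gamma_k$, respectively.

\medskip\noindent\emph{Step 2: the information measures of $P_F$.} We have $\KL(P_F\|Q)=-\log Z_F\to\gamma_1$ in probability. Expanding the divergences shows that, for $X\sim P_F$,
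\[
\DTC(P_F)=\sum_l\E\,\KL\big(\mathrm{Law}(X_l\mid X_{-l})\,\big\|\,\mathrm{Bernoulli}(q)\big)-\KL(P_F\|Q).
\]
The conditional law is $\mathrm{Bernoulli}(q)$ unless adding $l$ would complete a member of $F$. In that case $X_l=0$ and the divergence is $-\log(1-q)$. The number of such $l$ at $\omega$ is at most $b_F(\omega)=\#\{V\in F:|V\setminus\omega|=1\}$. Thus
\[
\DTC(P_F)\le-\log(1-q)\,\E_Q[v_Fb_F]/Z_F+\log Z_F .
\]
Given $\omega$, the mean of $q\,b_F(\omega)$ is $\sum_rqp_r(d-|\omega|)\binom{|\omega|}{r-1}$. This tends to $\sum_rr\lambda_r$ in probability and has expectation $(1-q)\sum_rr\lambda_r$, so it converges in $L^1$. The conditional variance is at most $q$ times the conditional mean. Therefore $\E_F\E_Q|q\,b_F-\sum_rr\lambda_r|\to0$, and
\[
\DTC(P_F)\le\sum_rr\lambda_r-\gamma_1+o_{\Prb}(1)=\sum_k\gamma_k+o_{\Prb}(1).
\]
Fix $\eta\in(0,1/4)$. Let $P^\circ_F=P_F$ if $\KL(P_F\|Q)\le\gamma_1+\eta$ and $\DTC(P_F)\le\sum_k\gamma_k+\eta$, and let $P^\circ_F=Q$ otherwise. The second case has probability $o(1)$.

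\medskip\noindent\emph{Step 3: a random graph limit.} If $\eta M^{1/\alpha}\ge2$, let $K=\lfloor\eta M^{1/\alpha}/2\rfloor$ and $\chi(x)=\min\{1,\mathrm{dist}(Kx,\mathbb Z)/\eta\}$. Otherwise let $K=1$ and $\chi\equiv1$. In both cases $K\ge\eta M^{1/\alpha}/4$. Take independent copies $F_{ab}=F_{ba}$ of $F$ for $a\le b$ in $[K]$. On square $(a,b)$ of the $K\times K$ grid, set
\[
\W(x,y)=\chi(x)\chi(y)P^\circ_{F_{ab}}+\big(1-\chi(x)\chi(y)\big)Q .
\]
This map is $M^{1/\alpha}$--Lipschitz in total variation. Since $\TV\le1$, it belongs to $\mathcal F^\alpha_d(M)$. By convexity, $\KL(\W(x,y)\|Q)\le\gamma_1+\eta$ everywhere. The set where $\chi(x)\chi(y)<1$ has area at most $4\eta$, and on it mixing adds at most $\log2$ to the DTC, by~\eqref{eq:mix} below. So every realisation satisfies
\begin{equation}\label{eq:real}
\TC(\W)\le\gamma_1+\eta,\qquad\DTC(\W)\le\sum_k\gamma_k+4\eta .
\end{equation}

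\medskip\noindent\emph{Step 4: large combinations are not learned.} Fix $k$ and a pair $i<j$ in the graph of size $n_k$, and condition on $\xi$. Let $F$ now denote the family attached to the square that contains $(\xi_i,\xi_j)$. Let $m_{ij}$ be the number of node pairs in that square or its transpose. The other pairs carry no information about $F$, so the observed graph $A$ satisfies $\I(F;A)\le m_{ij}(\gamma_1+\eta)$. Averaging over $\xi$ gives $\E m_{ij}\le(1+n_k/K)^2=O(1+N_k)$.

Let $\cD=(A,F^{\le k})$ and $\bar v=v_{F^{>k}}-e^{-\gamma_k}$, and define
\[
c_{\cD}(\omega,\omega')=\E[\bar v(\omega)\bar v(\omega')\mid\cD],\qquad c(\omega,\omega')=\E[\bar v(\omega)\bar v(\omega')].
\]
Write $\|\cdot\|$ for the norm of $L^2(Q\otimes Q)$. By~\eqref{eq:moments} for $F^{>k}$, we have $\|c\|\to0$.

Order the sets $V$ with $k<|V|\le L+1$, and let $F_V=\mathbf 1\{V\in F\}$. These indicators are independent. The chain rule therefore gives, for any collection $\mathcal S$ of such sets,
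\[
\I\big((F_V)_{V\in\mathcal S};\cD\big)\le\sum_{V\in\mathcal S}\I\big(F_V;\cD\mid(F_{V'})_{V'<V}\big).
\]
Summed over all $V$, the terms on the right add up to $\I(F^{>k};\cD)\le\I(F;A)$. The product $\bar v(\omega)\bar v(\omega')$ lies in $[-1,1]$ and depends only on the $F_V$ with $V\subseteq\omega$ or $V\subseteq\omega'$. Under $Q\otimes Q$, a given $V$ has this property with probability at most $2q^{k+1}$. Pinsker's inequality now gives
\[
\E\|c_{\cD}-c\|^2\le4q^{k+1}m_{ij}(\gamma_1+\eta).
\]
After averaging over $\xi$, we conclude that $\E\|c_{\cD}\|\to0$.

Put $g=v_{F^{\le k}}\big(\widetilde\W^{[k]}_{ij}/Q\big)^{1/2}$ and $\Xi=\E_Q[g\bar v]$. The function $g$ is determined by $\cD$ and has $\E_Qg^2\le1$. By the Cauchy--Schwarz inequality, $\E[\Xi^2\mid\cD]\le\|c_{\cD}\|$, so $\Xi\to0$ in probability. The same inequality gives $\E_Qg\le Z_{F^{\le k}}^{1/2}$. Hence, by Step~1,
\[
\rho\big(P_F,\widetilde\W^{[k]}_{ij}\big)=\frac{e^{-\gamma_k}\E_Qg+\Xi}{Z_F^{1/2}}\le\frac{e^{-\gamma_k}Z_{F^{\le k}}^{1/2}+\Xi}{Z_F^{1/2}}=e^{-\gamma_k/2}+o_{\Prb}(1).
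\]
The bounds are uniform in the pair and in the estimator.

\medskip\noindent\emph{Step 5: conclusion.} We have $\W(\xi_i,\xi_j)=P_F$ with probability at least $1-4\eta-o(1)$, and $\rho\le1$ always. Averaging over pairs and using Jensen's inequality gives
\[
\E_{\W}\sum_{k=1}^L\Big(\exp\big(-\tfrac12\mathcal E_{n_k}(\widetilde\W^{[k]},\W)\big)-e^{-\gamma_k/2}\Big)_+\le4L\eta+o(1).
\]
Some realisation of $\W$ satisfies this bound, and it also satisfies~\eqref{eq:real}. Letting $\eta\to0$ slowly proves the first assertion.

If also $d^k=o(N_k)$, add to the last sum the corresponding terms for the estimators $\widehat\W^{[k]}$ of Section~\ref{sec:constr}. The resulting $\W$ forces errors of at least $\gamma_k-o(1)$ on these estimators too. Theorem~\ref{thm:upper} then gives $\TC(\W)\ge\gamma_1-o(1)$ and $\DTC(\W)\ge\sum_k\gamma_k-o(1)$. \qed

\section*{II\quad Background and Auxiliary Results}

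For a finite--valued $Z$, let $\DTC(X\mid Z)$ be the average DTC of the conditional laws of $X$. The definition of DTC gives
\begin{equation}\label{eq:mix}
\DTC(X)=\DTC(X\mid Z)+\I(X;Z)-\sum_l\I(X_l;Z\mid X_{-l}).
\end{equation}

\subsection*{Entropy deficits}

The first lemma is a form of Han's inequalities~\cite{han}.

\begin{lemma}\label{lem:curve}
Let $X\sim P$ on $\{0,1\}^d$, and let $S_t$ contain each layer independently with probability $t$. Put
\[
\Delta_t=\E\Hh(X_{S_t})-t\Hh(X),\qquad g(t)=\sum_l\E\Hh(X_l\mid X_{S_t\setminus\{l\}}),
\]
where the expectations are over $S_t$. Then $\Delta_t\le(1-t)\DTC(P)$ and $g(1/2)\le\Hh(X)+\DTC(P)$.
\end{lemma}
\begin{proof}
The derivative of $\Delta_t$ is $g(t)-\Hh(X)$. It is nonincreasing, because conditioning reduces entropy, and it equals $-\DTC(P)$ at $t=1$. Since $\Delta_0=\Delta_1=0$, concavity gives the first bound, and also $g(1/2)-\Hh(X)\le2\Delta_{1/2}\le\DTC(P)$.
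\end{proof}

\begin{lemma}\label{lem:stable}
The deficit~\eqref{eq:deficit} has the following properties, for $\delta,\eta\in(0,1)$.
\begin{enumerate}
\item[(a)] If $(1-\delta)P'\le P$, then $(1-\delta)\Delta(P')\le\Delta(P)+h(\delta)$.
\item[(b)] If $\TV(P,P')\le\eta$ and $P'\le\Lambda\sum_{s=1}^JQ_s$ for product laws $Q_s$, then
\[
\Delta(P')\le\Delta(P)+2h(\eta)+\eta\log(J^2\Lambda/\eta).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
By Shearer's inequality and subadditivity of entropy, $0\le\Delta(P)\le\KL(P\|Q)$ for every product law $Q$. For a mixture $P=\sum_sp_sP_s$ with label $Z$,
\begin{equation}\label{eq:affine}
\Big|\Delta(P)-\sum_sp_s\Delta(P_s)\Big|=\big|\E_S\I(Y_S;Z)-t\,\I(Y;Z)\big|\le\Hh(Z).
\end{equation}
Part (a) follows by writing $P$ as a mixture that gives weight $1-\delta$ to $P'$.

For (b), let $P^\circ$ be the normalisation of $\min\{P,P'\}$. Then $(1-\eta)P^\circ\le P$, and $P'=(1-\eta)P^\circ+\eta P''$ for a law $P''\le(\Lambda/\eta)\sum_sQ_s$. Split $P''=\sum_sp_sP_s$ with $p_sP_s\le(\Lambda/\eta)Q_s$. By~\eqref{eq:affine},
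\[
\Delta(P'')\le\log J+\sum_sp_s\log\frac{\Lambda}{\eta p_s}\le\log\frac{J^2\Lambda}{\eta}.
\]
Now apply~\eqref{eq:affine} to $P'$, and part (a) to $P^\circ$.
\end{proof}

\subsection*{Comparison with product laws}

The next lemma combines conditioning on a subset of the coordinates, as in~\cite{austin2}, with a random covering in the manner of~\cite{wyner}.

\begin{lemma}\label{lem:dom}
For all $D<\infty$ and $\delta>0$ there are $J,\Lambda\ge1$ with the following property. For every $d$ and every $P$ on $\{0,1\}^d$ with $\DTC(P)\le D$, there are strictly positive product laws $Q_1,\dots,Q_J$ such that
\[
P\big\{\omega:P(\omega)>\Lambda\max_sQ_s(\omega)\big\}\le\delta .
\]
\end{lemma}
\begin{proof}
Let $S=S_{1/2}$ be independent of $X\sim P$. Given $(S,X)$, draw $X'$ from the conditional law of $X_S$ given $X_{S^c}$, and independently draw $X''$ from the conditional law of $X_{S^c}$ given $X_S$. Put $Z=(S,X',X'')$. For fixed $S$, both $(X',X_{S^c})$ and $(X_S,X'')$ have law $P$. Since $X'$ and $X''$ are conditionally independent given $(S,X)$, Lemma~\ref{lem:curve} gives
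\[
\I(X;Z)\le2\,\E_S\I(X_S;X_{S^c})=4\Delta_{1/2}\le2D .
\]
Conditioning on $X'$ for $l\notin S$ and on $X''$ for $l\in S$ gives $\sum_l\Hh(X_l\mid Z)\le g(1/2)\le\Hh(X)+D$. Let $P_z$ be the law of $X$ given $Z=z$, and let $Q_z$ be the product of its marginals. Then
\[
\E\,\KL(P_Z\|Q_Z)=\sum_l\Hh(X_l\mid Z)-\Hh(X)+\I(X;Z)\le3D .
\]

Call $(\omega,z)$ \emph{good} if $P_z(\omega)>0$ and
\[
\Big|\log\frac{P_z(\omega)}{P(\omega)}\Big|+\Big|\log\frac{P_z(\omega)}{Q_z(\omega)}\Big|\le c:=\frac{4(5D+2)}\delta .
\]
The negative part of a log--likelihood ratio has mean at most $1/e$. So the left side, evaluated at $(X,Z)$, has mean at most $5D+2$, and $(X,Z)$ is good with probability at least $1-\delta/4$. For a set of $\omega$ of $P$--mass at least $1-\delta/2$, the pair is therefore good with probability at least $1/2$ given $X=\omega$. For such $\omega$, Bayes' formula shows that an independent copy of $Z$ forms a good pair with $\omega$ with probability at least $e^{-c}/2$.

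Take $J$ independent copies of $Z$, where $(1-e^{-c}/2)^J\le\delta/2$. For some realisation $z_1,\dots,z_J$, the set of $\omega$ with no good partner has $P$--mass at most $\delta$. Every other $\omega$ satisfies $P(\omega)\le e^c\max_sQ_{z_s}(\omega)$. Finally, mix each factor of $Q_{z_s}$ with the uniform law, giving the latter weight $1/(2d)$. The result is a strictly positive product law $Q_s\ge Q_{z_s}/2$, and we take $\Lambda=2e^c$.
\end{proof}

\begin{lemma}\label{lem:infl}
Let $\DTC(P)\le D$, let $Q$ be any strictly positive product law on $\{0,1\}^d$, and put $w=P/(P+Q)$. Expand $w=\sum_{V\subseteq[d]}\hat w(V)\phi_V$, where $\phi_V$ is the product of the coordinates in $V$, each standardised under $Q$. For $\pi:[d]\to[m]$, let $w^\pi$ be the part of this sum over the sets $V$ on which $\pi$ is injective. If $\pi$ is uniformly random, then
\[
\E_\pi\|w-w^\pi\|^2_{L^2(Q)}\le(D+1)/\sqrt m .
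\]
\end{lemma}
\begin{proof}
Let $Z$ be a fair bit, and draw $X$ from $P$ if $Z=1$ and from $Q$ otherwise. Then $w(X)=\Prb(Z=1\mid X)$. Since $\DTC(X)\ge0$ and $\DTC(Q)=0$, identity~\eqref{eq:mix} gives
\[
\sum_l\I(X_l;Z\mid X_{-l})\le D/2+\log2\le D+1 .
\]
Put $w_{-l}=\Prb(Z=1\mid X_{-l})$. By Pinsker's inequality, and because the law of $X$ is at least $Q/2$,
\[
\I(X_l;Z\mid X_{-l})\ge2\,\E(w-w_{-l})^2\ge\E_Q(w-w_{-l})^2\ge\sum_{V\ni l}\hat w(V)^2 .
\]
The last step holds because $w_{-l}$ does not depend on coordinate $l$. Hence $\sum_V|V|\,\hat w(V)^2\le D+1$. The probability that $\pi$ is not injective on $V$ is at most $\min\{1,|V|^2/m\}\le|V|/\sqrt m$, and Parseval's identity completes the proof.
\end{proof}

\end{document}
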